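# A One-Derivative Proof of the Convergence Theorem for ABC-SSL

Claude

*Autonomous unpublished manuscript*

## Abstract

Frankel, Zhu, Oh and Ratliff (2026) show that SGD with their biased semi-supervised gradient estimator has average squared gradient norm at most $2\beta\Delta_0/T$ plus the estimator's average mean-squared error. We prove this theorem, with the same assumptions and constants, by checking the sign of one derivative and summing over the iterations. The proof invokes no descent lemma, polarization identity or bias–variance decomposition. The one-step inequality it reaches is known; the simplification is that it is reached directly from the Lipschitz assumption. We also recover the variance-tuned and end-to-end versions of the bound.

## 1 Introduction

When human labels are scarce, a learner may accept some bias from pseudo labels in return for a less noisy gradient. The ABC-SSL method of Frankel et al. (2026) tunes this exchange online by minimizing the mean-squared error (MSE) of its gradient estimator. Their main result, Theorem 1, justifies that choice: the estimator affects the convergence bound only through its MSE.

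Their proof starts from the descent lemma, the quadratic upper bound for smooth functions. It separates the estimator's conditional mean from its variance, applies a polarization identity and a formula for the bias, and finally adds bias and variance back together. The shortest earlier route we know uses Lemma 2 of Li et al. (2021). That route avoids the bias and variance, but it still has two stages: establish the descent lemma, then convert its inner product into squared norms. This raises a question:

> *Can the convergence bound be read off from the smoothness assumption, with no intermediate lemma?*

It can. The paper makes the following contributions.

1. **A direct proof.** A scaled loss minus a squared residual is nonincreasing along each step. Its values at the two ends of the step are already the terms of the theorem (Section 3.1).
2. **Sharpness.** The only regularity the proof uses is necessary for the pathwise form of the theorem, and neither constant in the bound can be lowered (Section 3.2).
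3. **The accompanying guarantees.** The same function gives the variance-tuned bound. For completeness we also derive the end-to-end rate (Section 3.3).

## 2 Background and Problem Formulation

We use the setting of Frankel et al. (2026). All norms are Euclidean.

**Setup.** Let $\ell_\theta(x,y)$ be a loss with parameter $\theta\in\mathbb R^d$, let $P$ be the data distribution, and let $f$ be a pseudo-labeler. Put
$$
\mathcal L(\theta)=\mathbb E_P[\ell_\theta(x,y)],\qquad \mathcal L^f(\theta)=\mathbb E_P[\ell_\theta(x,f(x))],\qquad B=\nabla\mathcal L^f-\nabla\mathcal L .
$$
Training starts at a fixed point $\theta_1$. Round $t$ draws $n$ labeled examples and $N$ unlabeled inputs, independently of each other and of the past. We write $\mathbb E_t$ for expectation given all earlier rounds, and
$$
\mu_t:=\nabla\mathcal L(\theta_t).
$$

**The ABC estimator.** Round $t$ forms three average gradients at $\theta_t$. The first, $g_t^n$, uses the labeled batch with its true labels and has conditional mean $\mu_t$. The others, $g_t^{n,f}$ and $g_t^{N,f}$, use pseudo labels on the labeled and unlabeled inputs respectively, and both have conditional mean $\nabla\mathcal L^f(\theta_t)$. The estimator and its MSE are
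$$
\hat g_t(a,b)=(1-a-b)\,g_t^{n,f}+a\,g_t^n+b\,g_t^{N,f},\qquad V_t(a,b)=\mathbb E_t\|\hat g_t(a,b)-\mu_t\|^2 .
$$
A sequence $(a_t,b_t)$ is *predictable* if each pair is determined by the earlier rounds. In that case we write $\hat g_t=\hat g_t(a_t,b_t)$, so that $V_t(a_t,b_t)=\mathbb E_t\|\hat g_t-\mu_t\|^2$.

## 3 Convergence of ABC-SSL from One Derivative

The main proof is given in full in Section 3.1. Proofs of the supplementary results are in Appendix A.

### 3.1 The convergence theorem

**Assumption 1 (Smoothness).** $\nabla\mathcal L$ is $\beta$-Lipschitz, with $\beta>0$.

**Assumption 2 (Bounded suboptimality).** $\Delta_0:=\mathcal L(\theta_1)-\inf\mathcal L<\infty$.

Frankel et al. call the initial point $\theta_0$ in this assumption and $\theta_1$ in their algorithm and proof. We use $\theta_1$ throughout.

**Theorem 1 (Frankel et al., 2026, Theorem 1).** Suppose Assumptions 1–2 hold. For every predictable sequence $(a_t,b_t)$ in $\mathbb R^2$, the iterates $\theta_{t+1}=\theta_t-\hat g_t/\beta$ satisfy
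$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\beta\Delta_0}{T}+\bar V,\qquad \bar V:=\frac1T\sum_{t=1}^T\mathbb E[V_t(a_t,b_t)]. \tag{1}
$$

*Proof.* Fix a realization and a round $t$. For $s\ge0$ define
$$
\psi(s)=2\beta\,\mathcal L(\theta_t-s\hat g_t/\beta)-\|\mu_t-s\hat g_t\|^2 .
$$
By Cauchy–Schwarz and Assumption 1,
$$
\tfrac12\psi'(s)=\big\langle\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\theta_t-s\hat g_t/\beta),\,\hat g_t\big\rangle-s\|\hat g_t\|^2\le0 .
$$
Hence $\psi(1)\le\psi(0)$, which reads
$$
2\beta\,\mathcal L(\theta_{t+1})-\|\mu_t-\hat g_t\|^2\le2\beta\,\mathcal L(\theta_t)-\|\mu_t\|^2. \tag{2}
$$
Summing over $t$ and using $\mathcal L(\theta_{T+1})\ge\inf\mathcal L$ gives
$$
\sum_{t=1}^T\|\mu_t\|^2\le2\beta\Delta_0+\sum_{t=1}^T\|\hat g_t-\mu_t\|^2. \tag{3}
$$
Take expectations and divide by $T$. ∎

Every term of (3) is nonnegative, so the last step needs no integrability assumption. Moreover, (3) holds for arbitrary vectors $\hat g_t$. Predictability serves only to identify $\mathbb E\|\hat g_t-\mu_t\|^2$ with $\mathbb E[V_t(a_t,b_t)]$.

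### 3.2 Sharpness

The next result shows that the short proof gives nothing away.

**Proposition 1 (Necessity and optimal constants).**

(i) Let $\mathcal L$ be differentiable and bounded below. Inequality (3) holds for all $\theta_1$, all $T$ and all sequences of vectors $\hat g_t$ if and only if
$$
\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta'),\,\theta-\theta'\rangle\le\beta\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'. \tag{4}
$$

(ii) Let $\ell_\theta(x,y)=\frac\beta2\|\theta-y\|^2$ with $\mathbb E\|y\|^2<\infty$, and let $(a_t,b_t)\equiv(1,0)$. Then the left side of (1) equals $2\beta\Delta_0/T+(1-1/T)\bar V$.

The proof is in Appendix A.1. Condition (4) is exactly the assertion $\psi'\le0$ for all points and directions. In (ii), a constant label $y$ shows that the factor $2$ is optimal, and letting $T\to\infty$ with a nonconstant label shows that the coefficient of $\bar V$ is optimal.

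### 3.3 Tuned step size and end-to-end rate

The statement of Frankel et al. also refers to a variance-tuned step size. A shorter step amounts to evaluating $\psi$ before $s=1$. Let $\mathrm{Var}_t(\hat g_t)=\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2$, and set
$$
\bar B^2=\frac1T\sum_{t=1}^T\mathbb E\|(1-a_t)B(\theta_t)\|^2,\qquad \bar V^{\rm var}=\frac1T\sum_{t=1}^T\mathbb E[\mathrm{Var}_t(\hat g_t)].
$$

**Corollary 1 (Variance-tuned step size).** Suppose Assumptions 1–2 hold, $(a_t,b_t)$ is predictable, and $\theta_{t+1}=\theta_t-\eta\hat g_t$. For $0<\eta\le1/\beta$,
$$
\frac1T\sum_{t=1}^T\mathbb E\|\mu_t\|^2\le\frac{2\Delta_0}{\eta T}+\bar B^2+\eta\beta\,\bar V^{\rm var}. \tag{5}
$$
If $\eta=\min\{1/\beta,\sqrt{2\Delta_0/(\beta\mathcal VT)}\}$ for a constant $\mathcal V>0$ with $\mathcal V\ge\bar V^{\rm var}$, then
$$
\frac1T\sum_{t=1}^T\mathbb E\|\mu_t\|^2\le\bar B^2+\frac{2\beta\Delta_0}{T}+2\sqrt{\frac{2\beta\Delta_0\mathcal V}{T}}. \tag{6}
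$$

Appendix A.2 gives the proof and discusses the a posteriori form of (6).

**The online controller.** Frankel et al. choose $z_t=(a_t,b_t)$ in $\mathcal K=[0,1]\times[0,b_{\max}]$, where $b_{\max}\ge1$. Let $D$ be the diameter of $\mathcal K$, and put $d_t=g_t^n-g_t^{n,f}$ and $c_t=g_t^{N,f}-g_t^{n,f}$. Let $g',d'$ and $g'',d''$ be the versions of $g_t^n,d_t$ computed on two fixed disjoint halves of the labeled batch. Their surrogate for the MSE is the convex quadratic
$$
Q_t(a,b)=\|\hat g_t(a,b)\|^2-2(1-a)\widehat H_t,\qquad \widehat H_t=-\tfrac12\big(\langle g',d''\rangle+\langle g'',d'\rangle\big).
$$
They run projected AdaGrad on $Q_t$ from $z_1=(1,0)$. They do not spell out its step sizes, so we take the standard choice, which yields their regret constant:
$$
z_{t+1}=\Pi_{\mathcal K}\Big(z_t-\frac{D\,u_t}{\sqrt2\,A_t}\Big),\qquad u_t=\nabla Q_t(z_t),\qquad A_t=\Big(\sum_{s\le t}\|u_s\|^2\Big)^{1/2}.
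$$
No move is made while $A_t=0$.

Let $\sigma_t^2$ and $\sigma_{f,t}^2$ be the total variances of a single true-label gradient and a single pseudo-label gradient at $\theta_t$. Let $C_t$ be the expected inner product of these two gradients, centered and evaluated on the same example. Finally, put
$$
J(a,b)=\frac1T\sum_{t=1}^T\mathbb E[V_t(a,b)],\qquad \bar V^\dagger=\min_{\mathcal K}J,\qquad \bar V^{\rm PP}=\min_{0\le b\le b_{\max}}J(1,b).
$$
The last quantity is the best fixed tuning of the unbiased PP-SSL estimator (Shoham et al., 2025) along the same iterates.

**Corollary 2 (End-to-end rate; Frankel et al., 2026, Corollary 3).** Run this controller with $\eta=1/\beta$ under Assumptions 1–2. Suppose $\|d_t\|$, $\|c_t\|$, $\|g_t^{n,f}\|$ and $|\widehat H_t|$ are uniformly bounded, and let $G_Q$ bound $\|\nabla Q_t\|$ on $\mathcal K$. Then
$$
\frac1T\sum_{t=1}^T\mathbb E\|\mu_t\|^2\le\frac{2\beta\Delta_0}{T}+\bar V^\dagger+DG_Q\sqrt{\frac2T},\qquad \bar V^\dagger\le\bar V^{\rm PP}.
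$$
The second inequality is strict if $\sigma_{f,t}^2>0$ for all $t$ and
$$
\sum_{t=1}^T\mathbb E[S_t]>\frac n{4N}\sum_{t=1}^T\mathbb E[\sigma_{f,t}^2],\qquad S_t:=\sigma_t^2-C_t^2/\sigma_{f,t}^2. \tag{7}
$$

The proof is in Appendix A.3.

## 4 Related Work

**SGD with biased gradients.** Telescoping the loss and tuning the step size to the variance follow Ghadimi and Lan (2013). Ajalloeian and Stich (2020) prove a bound of the form (5) under pointwise bounds on bias and noise, and show that the bias floor is unavoidable. Frankel et al. (2026) adapt that argument to their estimator. The statements of Theorem 1 and of both corollaries are theirs.

**Pathwise descent inequalities.** The closest earlier result is Lemma 2 of Li et al. (2021), restated as Lemma 1 of Li (2021). For any vector $g$, any $\eta>0$ and $\theta^+=\theta-\eta g$, it gives
$$
\mathcal L(\theta^+)\le\mathcal L(\theta)-\frac\eta2\|\nabla\mathcal L(\theta)\|^2-\Big(\frac1{2\eta}-\frac\beta2\Big)\|\theta^+-\theta\|^2+\frac\eta2\|g-\nabla\mathcal L(\theta)\|^2 .
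$$
At $\eta=1/\beta$ this is (2). Thus neither (2) nor the idea of arguing pathwise is new here. All three proofs sum over the rounds and take expectations, and they differ in the remaining work:

| Proof | Remaining work, starting from Assumption 1 |
|---|---|
| Frankel et al. (2026) | Descent lemma; bias formula; mean–variance split; polarization; recombination into the MSE |
| Via Li et al. (2021) | Descent lemma; substitution of the step; polarization |
| Section 3.1 | The sign of $\psi'$ |

**The descent lemma.** The usual proof of this lemma writes the change in loss as an integral, subtracts the linear term, bounds the integrand and evaluates the resulting integral (see d'Aspremont et al., 2021, Appendix A.2). Its equivalence with (4), and with convexity of $\frac\beta2\|\cdot\|^2-\mathcal L$, is well known (Bauschke et al., 2017; Zhou, 2018, Lemma 4). So is the device of comparing a function with a quadratic along a line.

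Our proof is an instance of that device: $\psi(s)-\psi(0)$ is $2\beta$ times the difference between $\mathcal L$ and its quadratic upper model. Writing the quadratic as $\|\mu_t-s\hat g_t\|^2$ from the start makes the endpoint values the desired terms, so the two earlier stages become one. The saving over the route through Li et al. is modest, and it is measured from the stated assumptions. If the descent lemma is granted without proof, that route is about as short as ours.

**Other borrowed arguments.** The round trip in Proposition 1(i) is the two-point case of the cyclic monotonicity argument of Rockafellar (1966). In Corollary 2, the regret computation is that of Zinkevich (2003) and Streeter and McMahan (2010). The surrogate and the perturbation toward $(0,1)$ are due to Frankel et al.

## 5 Conclusion

The convergence theorem for ABC-SSL follows from the fact that $2\beta\mathcal L(\theta-sg/\beta)-\|\nabla\mathcal L(\theta)-sg\|^2$ is nonincreasing in $s\ge0$. Evaluating at $s=1$ gives the theorem, and evaluating at $s=\eta\beta$ gives its variance-tuned form. The structure of the estimator matters only afterwards, when the MSE is decomposed or minimized.

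## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.
- A. d'Aspremont, D. Scieur and A. Taylor. Acceleration methods. arXiv:2101.09545, 2021.
- E. Frankel, B. Zhu, S. Oh and L. J. Ratliff. ABC-Align: Prediction-powered alignment with adaptive bias control. arXiv:2609.34374, 2026.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
- Z. Li. A short note of PAGE: Optimal convergence rates for nonconvex optimization. arXiv:2106.09663, 2021.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021. arXiv:2008.10898.
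- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3), 1966.
- N. Shoham, R. Dorfman, S. Shaer, K. Y. Levy and Y. Romano. Prediction-powered semi-supervised learning with online power tuning. *NeurIPS*, 2025.
- M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
- X. Zhou. On the Fenchel duality between strong convexity and Lipschitz continuous gradient. arXiv:1803.06573, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proofs for Section 3

Theorem 1 does not depend on anything in this appendix.

### A.1 Proof of Proposition 1

(i) For $s>0$, condition (4) at the points $\theta_t$ and $\theta_t-s\hat g_t/\beta$ says that $\psi'(s)\le0$. The proof of Theorem 1 then gives (3).

Conversely, fix $\theta,\theta'$ and let $g=\beta(\theta-\theta')$. Starting at $\theta$, the directions $g,-g,g,-g,\dots$ make the iterates alternate between $\theta$ and $\theta'$. Each round trip contributes
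$$
2\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta'),\,g\rangle-2\|g\|^2
$$
to $\sum_t\big(\|\mu_t\|^2-\|\hat g_t-\mu_t\|^2\big)$. By (3), this sum is at most $2\beta\Delta_0$ after any number of round trips. The contribution is therefore nonpositive, which is (4).

(ii) Here $\mathcal L(\theta)=\frac\beta2\|\theta-\mathbb Ey\|^2+\text{const}$. Hence $\|\mu_1\|^2=2\beta\Delta_0$ and $\mu_{t+1}=\mu_t-\hat g_t$. Also $V_t(1,0)=\beta^2\,\mathbb E\|y-\mathbb Ey\|^2/n$ in every round, so $\mathbb E\|\mu_{t+1}\|^2=\bar V$. Averaging over the first $T$ iterates proves the claim. ∎

### A.2 Proof of Corollary 1

Put $h=\eta\beta\in(0,1]$ and $F_t=2\beta(\mathcal L(\theta_t)-\inf\mathcal L)\ge0$. The inequality $\psi(h)\le\psi(0)$ reads
$$
F_{t+1}+\|\mu_t\|^2\le F_t+\|\mu_t-h\hat g_t\|^2 .
$$
By predictability,
$$
\mathbb E_t\hat g_t=a_t\mu_t+(1-a_t)\nabla\mathcal L^f(\theta_t)=\mu_t+r_t,\qquad r_t:=(1-a_t)B(\theta_t). \tag{8}
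$$
Convexity of the squared norm gives
$$
\mathbb E_t\|\mu_t-h\hat g_t\|^2=\|(1-h)\mu_t-hr_t\|^2+h^2\,\mathrm{Var}_t(\hat g_t)\le(1-h)\|\mu_t\|^2+h\|r_t\|^2+h^2\,\mathrm{Var}_t(\hat g_t).
$$
Therefore
$$
\mathbb E_tF_{t+1}+h\|\mu_t\|^2\le F_t+h\|r_t\|^2+h^2\,\mathrm{Var}_t(\hat g_t).
$$
All terms are nonnegative, so we may take expectations and chain these inequalities from $F_1=2\beta\Delta_0$. Dropping $\mathbb EF_{T+1}$ and dividing by $hT$ gives (5).

For (6), suppose first that $\Delta_0>0$. In the first term of (5), use $1/\eta\le\beta+\sqrt{\beta\mathcal VT/(2\Delta_0)}$. In the last term, use $\eta\le\sqrt{2\Delta_0/(\beta\mathcal VT)}$ and $\bar V^{\rm var}\le\mathcal V$. If $\Delta_0=0$, then $\eta=0$ and the iterates stay at a minimizer, so the left side of (6) vanishes. ∎

**Remark (The a posteriori form).** Frankel et al. add that $\mathcal V$ may be replaced by $\bar V^{\rm var}$ a posteriori. Corollary 1 covers this when the replacement is made in both the step size and the bound. It cannot be made in the bound alone. To see this, take the data-independent loss $\frac\beta2\|\theta\|^2$ with $\theta_1\ne0$, so that $\bar B^2=\bar V^{\rm var}=0$. As $\mathcal V\to\infty$, the step size tends to zero and the left side of (6) tends to $2\beta\Delta_0$. This exceeds $2\beta\Delta_0/T$ for $T\ge2$.

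### A.3 Proof of Corollary 2

The three batch gradients are bounded by hypothesis, so all expectations below are finite.

**Rate.** The two halves of the labeled batch are conditionally independent, and $\mathbb E_td'=\mathbb E_td''=-B(\theta_t)$. Hence $\mathbb E_t\widehat H_t=\langle\mu_t,B(\theta_t)\rangle$. By (8), for any $z\in\mathcal K$ determined before round $t$,
$$
\mathbb E_tQ_t(z)=\mathbb E_t\big[\|\hat g_t(z)\|^2-2\langle\mu_t,\hat g_t(z)-\mu_t\rangle\big]=V_t(z)+\|\mu_t\|^2. \tag{9}
$$

Fix $z\in\mathcal K$, and put $\rho_t=\|z_t-z\|^2\le D^2$ and $A_0=0$. Convexity of $Q_t$, nonexpansiveness of the projection, and $\|u_t\|^2\le2A_t(A_t-A_{t-1})$ give
$$
Q_t(z_t)-Q_t(z)\le\langle u_t,z_t-z\rangle\le\frac{A_t}{\sqrt2\,D}(\rho_t-\rho_{t+1})+\frac D{\sqrt2}(A_t-A_{t-1}).
$$
This also holds when $A_t=0$, because then $u_t=0$. Summation by parts gives $\sum_tA_t(\rho_t-\rho_{t+1})\le D^2A_T$, so
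$$
\sum_{t=1}^T\big(Q_t(z_t)-Q_t(z)\big)\le\sqrt2\,DA_T\le DG_Q\sqrt{2T}.
$$
Taking expectations and using (9) yields $\bar V\le J(z)+DG_Q\sqrt{2/T}$. Now minimize over $z$ and apply Theorem 1.

**Comparison with PP-SSL.** Since $\mathcal K$ contains every pair $(1,b)$ with $0\le b\le b_{\max}$, we have $\bar V^\dagger\le\bar V^{\rm PP}$. For strictness, let $b$ attain $\bar V^{\rm PP}$ and define
$$
X_t=(g_t^n-\mu_t)-b\big(g_t^{n,f}-\nabla\mathcal L^f(\theta_t)\big),\qquad Z_t=g_t^{N,f}-\nabla\mathcal L^f(\theta_t).
$$
Given the past, these vectors are independent and centered, with
$$
\mathbb E_t\|X_t\|^2=\frac{\sigma_t^2-2bC_t+b^2\sigma_{f,t}^2}{n}\ge\frac{S_t}n,\qquad \mathbb E_t\|Z_t\|^2=\frac{\sigma_{f,t}^2}N .
$$
The estimator's error is $U_t=X_t+bZ_t$ at $(1,b)$ and $W_t=B(\theta_t)+Z_t$ at $(0,1)$. Because the estimator is affine in its parameters, its error at $(1-\varepsilon)(1,b)+\varepsilon(0,1)\in\mathcal K$ is $U_t+\varepsilon(W_t-U_t)$. The derivative of $J$ along this segment at $\varepsilon=0$ is thus $\frac2T\sum_t\mathbb E\langle U_t,W_t-U_t\rangle$. Finally,
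$$
\mathbb E_t\langle U_t,W_t-U_t\rangle=b(1-b)\frac{\sigma_{f,t}^2}N-\mathbb E_t\|X_t\|^2\le\frac{\sigma_{f,t}^2}{4N}-\frac{S_t}n .
$$
By (7) the derivative is negative, so $\bar V^\dagger<\bar V^{\rm PP}$. ∎
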